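\documentclass{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{design}{Design condition}

\DeclareMathOperator{\Real}{Re}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}

\title{A short proof of local stability and optimal power allocation
for distributed averaging dynamic output control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the distributed averaging dynamic output control (DADOC) scheme of Kasis, Monshizadeh and Lestas for secondary frequency regulation. Their theorem concerns lossless networks with fixed voltage magnitudes, stable linear generation dynamics of any order and quadratic costs. It states that if the gains match the costs and satisfy a linear matrix inequality at each generator, then solutions starting near an equilibrium with angle differences below $\pi/2$ converge to the nominal frequency and the optimal power allocation. We give a short proof under the same hypotheses. When the net power outflows of the buses are used as variables, the deviation from the optimum obeys an exact linear equation whose coefficients depend on the angles. One eigenvector calculation shows that its matrix is Hurwitz at the equilibrium. This replaces the equilibrium analysis, the nonlinear energy function and the invariance argument of the original proof. It also shows that each nearby solution converges exponentially to a single equilibrium.
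\end{abstract}

\section{Introduction}

\textbf{Motivation:}
After a change in demand, secondary control must restore the nominal frequency, and should divide the load among the generators at least cost. The DADOC scheme of Kasis, Monshizadeh and Lestas \cite{KML,KMLecc} does both, using local measurements and communication between neighbours. Its guarantee \cite[Theorem 1]{KML} is local in the state, but covers every connected network and stable linear turbine governor models of any order, subject to conditions on the gains at each generator. These conditions are statements of linear algebra, and the only nonlinearity in the model is the sine in the power transfers. This suggests that the theorem should have a proof that is mostly linear algebra.

\textbf{Literature survey:}
The only proof of this theorem known to us is that of \cite{KML}. It characterizes the equilibria, verifies their optimality, builds an energy function from four parts, applies LaSalle's principle, and then analyses the motion on the resulting invariant set. Related Lyapunov analyses treat turbine governor models of order at most two \cite{Trip,Alghamdi}.

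More is known about the distributed averaging proportional-integral (DAPI) controller. In the absence of generation dynamics, its exponential stability has been shown by eigenvalue arguments \cite{SPDB,Andreasson}, and by adding cross terms to the energy function \cite{Weitenberg}. General plant models are allowed in \cite{SP}, provided that the controller is sufficiently slow. These results do not contain the theorem considered here.

Our proof draws on several earlier ideas. Differentiating a sinusoidal coupling to obtain a time-varying Laplacian with cosine weights is standard for Kuramoto oscillators \cite{Chopra,DB}. Net flows are customary states in linear load-frequency control, and their errors enter the cross terms of \cite{Weitenberg}. Our final estimate is the argument behind the classical Lyapunov--Malkin theorem (see, e.g., \cite{ZBM}). The controller, the matrix inequality and its reading as a passivity property are due to \cite{KML}.

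\textbf{Main contributions:}
We prove \cite[Theorem 1]{KML}, with its hypotheses unchanged, in three steps.
\begin{enumerate}
\item The deviation $z$ from the optimum satisfies $\dot z=J(\eta)z$ exactly, where $\eta$ is the vector of angle differences.
\item The map $J(\eta^*)$ is Hurwitz at the given equilibrium. In particular it is invertible, so the equilibrium is optimal.
\item Hence $z$ decays exponentially while $\eta$ is near $\eta^*$. Since $\dot\eta$ is linear in $z$, the angles stay near $\eta^*$ if they start there and $z(0)$ is small.
\end{enumerate}
The only stability result that we quote is the solvability of the Lyapunov equation for a Hurwitz matrix. The conclusion is somewhat stronger than in \cite{KML}, since the local convergence is exponential and the whole state has a limit.

\textbf{Paper structure:}
Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:problem} recalls the model. Section~\ref{sec:control} recalls the controller and introduces the variable $z$. The theorem is stated in Section~\ref{sec:stability}, and its two proofs are compared in Section~\ref{sec:discussion}. Section~\ref{sec:conclusion} concludes. The proofs are in the appendix.

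\section{Preliminaries}\label{sec:prelim}

We write $\one$ for a vector of ones, $|\cdot|$ for the Euclidean norm of a vector, and $a^\dagger$ for the conjugate transpose of a vector or scalar $a$. The Laplacian $\cL$ of an undirected graph with edge weights $w_{ij}$ is defined by $(\cL a)_j=\sum_i w_{ij}(a_j-a_i)$, where $i$ runs over the neighbours of $j$. It satisfies $\cL\one=0$, $\one^T\cL=0$ and $a^\dagger\cL a=\sum_{\{i,j\}}w_{ij}|a_i-a_j|^2$. If the graph is connected and the weights are positive, this form is nonnegative and vanishes only on multiples of $\one$.

A real linear map $J$ on a finite-dimensional space is Hurwitz if all its eigenvalues have negative real part. In any basis, the equation $RJ+J^TR=-I$ then has a solution $R=R^T>0$ \cite[Theorem 4.6]{Khalil}. With $\langle a,b\rangle=a^TRb$ and $\|a\|^2=\langle a,a\rangle$, there is therefore a $\lambda>0$ such that
\begin{equation}\label{lyap}
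\langle a,Ja\rangle\le-2\lambda\|a\|^2\quad\text{for all real }a.
\end{equation}

\section{Problem Formulation}\label{sec:problem}

The model and the hypotheses are those of \cite{KML}.

\subsection{Network model}

Let $(N,E)$ be a connected graph of buses and lines, each line being given an arbitrary orientation. The buses are divided into a nonempty set $G$ of generators and a set $L$ of loads. Lines are lossless and voltage magnitudes are fixed, so the net power leaving bus $j$ is
\[
f_j(\eta)=\sum_{k:(j,k)\in E}B_{jk}\sin\eta_{jk}-\sum_{i:(i,j)\in E}B_{ij}\sin\eta_{ij},
\]
where $\eta_{ij}$ is the angle difference across the line $(i,j)$ and $B_{ij}>0$. Note that $\sum_{j\in N}f_j(\eta)=0$. The frequency deviations $\omega_j$ obey
\begin{subequations}\label{net}
\begin{align}
\dot\eta_{ij}&=\omega_i-\omega_j,&&(i,j)\in E,\label{net-a}\\
M_j\dot\omega_j&=p^M_j-p^L_j-\Lambda_j\omega_j-f_j(\eta),&&j\in N.\label{net-b}
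\end{align}
\end{subequations}
The demand $p^L_j$ is constant and the damping $\Lambda_j$ is positive. For $j\in G$, the inertia $M_j$ is positive and $p^M_j$ is the generated power. For $j\in L$ we set $M_j=0$ and $p^M_j=0$, so that \eqref{net-b} is an algebraic equation determining $\omega_j$.

\subsection{Generation dynamics}

Generator $j\in G$ has a scalar input $u_j$ and a state $x^M_j\in\mathbb{R}^{n_j}$, $n_j\ge0$, with
\begin{equation}\label{gen}
\dot x^M_j=A_jx^M_j+B_ju_j,\qquad p^M_j=C_jx^M_j+D_ju_j.
\end{equation}
The matrix $A_j$ is Hurwitz, and $K_j=D_j-C_jA_j^{-1}B_j$ denotes the static gain.

\subsection{Optimal generation regulation}

Given cost coefficients $q_j>0$, the optimal generation regulation (OGR) problem is
\begin{equation}\label{ogr}
\min_{p^M}\ \sum_{j\in G}\tfrac12q_j(p^M_j)^2
\quad\text{subject to}\quad\sum_{j\in G}p^M_j=\sum_{j\in N}p^L_j.
\end{equation}
Its unique global minimum is
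\begin{equation}\label{opt}
\bar p^M_j=\frac{\nu}{q_j},\ j\in G,\qquad
\nu=\frac{\sum_{j\in N}p^L_j}{\sum_{j\in G}q_j^{-1}}.
\end{equation}
Indeed, $\bar p^M$ is feasible. Any other feasible point is $\bar p^M+d$ with $\sum_jd_j=0$, and costs $\frac12\sum_jq_jd_j^2$ more. We set $\bar p^M_j=0$ for $j\in L$.

\section{Distributed averaging dynamic output controller}\label{sec:control}

The generators communicate over a connected undirected graph on $G$ with positive weights, whose Laplacian we denote by $\cL$. For $j\in G$, the DADOC scheme is
\begin{subequations}\label{ctrl}
\begin{align}
\gamma_j\dot p^c_j&=p^M_j-K_ju_j-k_{f,j}\omega_j-(\cL p^c)_j,\\
u_j&=k_{c,j}p^c_j-k_{d,j}\omega_j,
\end{align}
\end{subequations}
with positive gains $\gamma_j,k_{f,j},k_{c,j},k_{d,j}$.

We call \eqref{net}, \eqref{gen}, \eqref{ctrl} the \emph{closed loop}. Its state is $\beta=(\eta,\omega^G,x^M,p^c)$, where $\omega^G=(\omega_j)_{j\in G}$ and $\eta$ may be any vector in $\mathbb{R}^{|E|}$. Its vector field is globally Lipschitz, so solutions exist for all $t\ge0$.

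\subsection{Equilibria}

\begin{definition}
An equilibrium is a constant solution $\beta^*=(\eta^*,\omega^{G,*},x^{M,*},p^{c,*})$ of the closed loop.
\end{definition}

As in \cite{KML}, an equilibrium is taken as given, and is required to satisfy the usual security constraint.

\begin{assumption}\label{ass}
Every line $(i,j)\in E$ has $|\eta^*_{ij}|<\pi/2$.
\end{assumption}

\subsection{Deviation from optimality}

The gains are matched to the costs through the condition
\begin{equation}\label{match}
K_jk_{c,j}=1/q_j,\qquad j\in G.
\end{equation}
We measure the state from the optimum \eqref{opt}, rather than from $\beta^*$, by setting
\begin{align*}
g_j&=f_j(\eta)+p^L_j-\bar p^M_j,&&j\in N,\\
x_j&=x^M_j+A_j^{-1}B_jk_{c,j}\nu,\quad c_j=p^c_j-\nu,&&j\in G.
\end{align*}
Since $\bar p^M$ is feasible, the vector $z=(g,\omega^G,x,c)$ lies in the linear space $Z$ defined by $\sum_{j\in N}g_j=0$. We also abbreviate
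\begin{equation}\label{vy}
v_j=k_{c,j}c_j-k_{d,j}\omega_j,\quad y_j=C_jx_j+D_jv_j,\quad j\in G,
\end{equation}
and $y_j=0$ for $j\in L$. Finally, $\cW(\eta)$ denotes the Laplacian of the power network with weights $B_{ij}\cos\eta_{ij}$.

\begin{lemma}\label{lem:error}
If \eqref{match} holds, then $y_j=p^M_j-\bar p^M_j$, and every solution of the closed loop satisfies
\begin{subequations}\label{err}
\begin{align}
\dot g&=\cW(\eta)\omega,\label{err-a}\\
M_j\dot\omega_j&=y_j-\Lambda_j\omega_j-g_j,&&j\in N,\label{err-b}\\
\dot x_j&=A_jx_j+B_jv_j,&&j\in G,\label{err-c}\\
\gamma_j\dot c_j&=y_j-K_jv_j-k_{f,j}\omega_j-(\cL c)_j,&&j\in G.\label{err-d}
\end{align}
\end{subequations}
\end{lemma}

At a load bus, \eqref{err-b} reads $\omega_j=-g_j/\Lambda_j$. Thus $\omega$, $y$ and $\dot\eta$ are fixed linear functions of $z$, and \eqref{err} takes the form
\begin{equation}\label{lin}
\dot z=J(\eta)z.
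\end{equation}
The linear map $J(\eta)$ depends continuously on $\eta$, and it maps $Z$ into $Z$ because $\one^T\cW(\eta)=0$. We always regard it as a map on $Z$. No approximation has been made in \eqref{lin}.

\section{Stability analysis}\label{sec:stability}

\subsection{Controller design condition}

The following is Design condition 1 of \cite{KML}.

\begin{design}\label{dc}
For each $j\in G$ there are $P_j=P_j^T>0$ and $\hat\Lambda_j<\Lambda_j$ such that
\[
Q_j:=\begin{bmatrix}(D_j-K_j)k_{c,j}&r_j^T\\ r_j&\hat Q_j\end{bmatrix}\le0,
\]
where
\begin{align*}
r_j&=\frac12\begin{bmatrix}k_{c,j}P_jB_j+C_j^T\\
k_{f,j}-K_jk_{d,j}+D_j(k_{d,j}-k_{c,j})\end{bmatrix},\\
\hat Q_j&=\frac12\begin{bmatrix}P_jA_j+A_j^TP_j&k_{d,j}P_jB_j-C_j^T\\
k_{d,j}B_j^TP_j-C_j&-2\hat\Lambda_j-2D_jk_{d,j}\end{bmatrix}.
\end{align*}
\end{design}

It is used only once, to prove the next lemma.

\begin{lemma}\label{lem:hurwitz}
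If Assumption~\ref{ass}, Design condition~\ref{dc} and \eqref{match} hold, then $J(\eta^*)$ is Hurwitz.
\end{lemma}

\subsection{Main result}

\begin{theorem}\label{thm}
Let $\beta^*$ be an equilibrium of the closed loop satisfying Assumption~\ref{ass}, and suppose that Design condition~\ref{dc} and \eqref{match} hold. Then $\beta^*$ is Lyapunov stable, and it has an open neighbourhood $S$ such that every solution starting in $S$ converges exponentially to an equilibrium. At this limit, and at $\beta^*$, we have $\omega=0$, and $p^M$ is the global minimum of the OGR problem \eqref{ogr}.
\end{theorem}

\begin{remark}\label{rem:cycles}
The limit need not be $\beta^*$. By \eqref{net-a}, the signed sum of the $\eta_{ij}$ around a cycle is conserved, and these sums take different values at different points of $S$. For the same reason, the Jacobian of the closed loop is singular whenever the network has a cycle, so Lyapunov's indirect method cannot be applied to the state $\beta$. Replacing $\eta$ by $g$ removes these neutral directions.
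\end{remark}

\section{Discussion}\label{sec:discussion}

\subsection{Comparison with the existing proof}

Both proofs add up the same passivity inequality over the buses. In \cite{KML} this is done along trajectories. The energy function must therefore include a potential for the sinusoidal flows, and must be shown to have a compact invariant sublevel set. Its derivative is only semidefinite, so LaSalle's principle is needed. On the invariant set one then solves a differential equation for the aggregate power command, deduces that the other states settle, and identifies their limits. The equilibria and their optimality are treated beforehand, in Lemma~1 and Proposition~1 of \cite{KML}.

Here the inequality is applied to a single eigenvector, and the study of the invariant set reduces to one scalar linear equation, \eqref{scalar} below. The case of the eigenvalue zero shows that $\beta^*$ has nominal frequency, equal power commands and optimal generation, so these facts need no separate proof. Nothing proved in \cite{KML} is used.

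\subsection{Scope of the argument}

Like the original, Theorem~\ref{thm} is local and does not assert that an equilibrium exists. The rate of convergence and the set $S$ come from a Lyapunov equation for the whole network. We do not claim that $S$ is as large as the region obtained from the energy function of \cite{KML}.

\section{Conclusion}\label{sec:conclusion}

We have reproved the local convergence theorem for the DADOC scheme under its original hypotheses. Written in terms of net power outflows, the deviation from the optimum satisfies a linear equation. Optimality and local exponential convergence both follow from the Hurwitz property of that equation at the equilibrium.

\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\section*{Appendix}

\emph{Proof of Lemma~\ref{lem:error}:}
For $j\in G$ we have $u_j=v_j+k_{c,j}\nu$. Substituting this and the definition of $x_j$ in \eqref{gen} gives \eqref{err-c} and $p^M_j=y_j+K_jk_{c,j}\nu=y_j+\bar p^M_j$. Equations \eqref{err-b} and \eqref{err-d} now follow from \eqref{net-b}, \eqref{ctrl} and $\cL\one=0$. Differentiating $f_j(\eta)$ and using \eqref{net-a} gives \eqref{err-a}.
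\hfill$\blacksquare$

\medskip
\emph{Proof of Lemma~\ref{lem:hurwitz}:}
Let $J(\eta^*)z=sz$ with $\Real s\ge0$, where $z$ is complex and $\sum_jg_j=0$. We show that $z=0$. Equations \eqref{err} hold with each time derivative replaced by multiplication by $s$, and $\cW=\cW(\eta^*)$ has positive weights by Assumption~\ref{ass}.

For $j\in G$, put $\zeta_j=(c_j,x_j,-\omega_j)$. Substituting \eqref{vy} and collecting terms verifies the identity
\begin{align*}
\zeta_j^\dagger Q_j\zeta_j=\Real\big[&x_j^\dagger P_j(A_jx_j+B_jv_j)+\omega_j^\dagger y_j\\
&+c_j^\dagger(y_j-K_jv_j-k_{f,j}\omega_j)\big]-\hat\Lambda_j|\omega_j|^2.
\end{align*}
The left side is nonpositive. By \eqref{err-b}--\eqref{err-d}, the right side equals
\begin{multline*}
(\Real s)\big(x_j^\dagger P_jx_j+M_j|\omega_j|^2+\gamma_j|c_j|^2\big)\\
+(\Lambda_j-\hat\Lambda_j)|\omega_j|^2+\Real\big[c_j^\dagger(\cL c)_j+\omega_j^\dagger g_j\big].
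\end{multline*}
Discard the first term, which is nonnegative, and sum over $G$. For $j\in L$, put $\hat\Lambda_j=0$ and add the equation $\Lambda_j|\omega_j|^2+\omega_j^\dagger g_j=0$. This gives
\begin{equation}\label{key}
\sum_{j\in N}(\Lambda_j-\hat\Lambda_j)|\omega_j|^2+c^\dagger\cL c+\Real(\omega^\dagger g)\le0.
\end{equation}
The last term is nonnegative, because $sg=\cW\omega$. Indeed, if $s\ne0$, it equals $\Real(1/s)\,\omega^\dagger\cW\omega$. If $s=0$, then $\omega$ is a multiple of $\one$, so $\omega^\dagger g=0$. All three terms of \eqref{key} therefore vanish, which gives $\omega=0$ and $c=c_0\one$ for some $c_0\in\mathbb{C}$.

Now \eqref{err-b} gives $y=g$, while \eqref{err-d} and \eqref{match} give $y_j=(s\gamma_j+1/q_j)c_0$ for $j\in G$. Summing over the buses,
\begin{equation}\label{scalar}
c_0\sum_{j\in G}(s\gamma_j+1/q_j)=\sum_{j\in N}g_j=0.
\end{equation}
The sum on the left has positive real part, so $c_0=0$. Hence $g=y=0$ and $v=0$. Finally, \eqref{err-c} becomes $sx_j=A_jx_j$, and $x_j=0$ since $A_j$ is Hurwitz.
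\hfill$\blacksquare$

\medskip
\emph{Proof of Theorem~\ref{thm}:}
The value $z^*$ of $z$ at $\beta^*$ satisfies $J(\eta^*)z^*=0$ by \eqref{lin}. Thus $z^*=0$ by Lemma~\ref{lem:hurwitz}.

Apply \eqref{lyap} to $J(\eta^*)$. By continuity, for every sufficiently small $\rho>0$,
\[
\langle z,J(\eta)z\rangle\le-\lambda\|z\|^2\quad\text{whenever }|\eta-\eta^*|\le\rho.
\]
Since $\dot\eta$ is linear in $z$, we also have $|\dot\eta|\le\kappa\|z\|$ for some constant $\kappa>0$. The set
\[
S=\big\{\beta:\ |\eta-\eta^*|+(\kappa/\lambda)\|z\|<\rho\big\}
\]
is open and contains $\beta^*$. Take a solution starting in $S$. For as long as $|\eta-\eta^*|\le\rho$, we have $\frac{d}{dt}\|z\|^2\le-2\lambda\|z\|^2$, and hence
\begin{equation}\label{decay}
\begin{aligned}
\|z(t)\|&\le e^{-\lambda t}\|z(0)\|,\\
|\eta(t)-\eta^*|&\le|\eta(0)-\eta^*|+(\kappa/\lambda)\|z(0)\|<\rho.
\end{aligned}
\end{equation}
So $|\eta-\eta^*|$ never reaches $\rho$, and \eqref{decay} holds for all $t\ge0$.

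The other components of $\beta-\beta^*$ are components of $z$, and $\rho$ can be taken arbitrarily small, so \eqref{decay} shows that $\beta^*$ is stable. It also shows that $z$ and $\dot\eta$ decay exponentially. Therefore $\beta(t)$ converges exponentially, and its limit is an equilibrium because the closed loop is autonomous. At this limit, as at $\beta^*$, we have $z=0$. This gives $\omega=0$ and $y=0$, that is, $p^M=\bar p^M$, which is the global minimum of \eqref{ogr}.
\hfill$\blacksquare$

\end{document}
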